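# The price of software: Sharp trade-offs between dissipation and closure in Markov systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A macroscopic level is informationally closed, and so behaves like software, when the microscopic state adds nothing to the level's own past for predicting its future. Existing theory explains what follows from closure, but not what closure costs. Here we study this cost for instantaneous coarse-grainings of stationary Markov systems whose states are even under time reversal. We fix a macroscopic process and consider every finite continuous-time chain that generates it exactly. Reducing the micro-to-macro transfer entropy rate to $\delta\to0$ requires an entropy production rate of at least $(v^2-o(1))/\delta$, where $v$ is the mean Fisher speed of the macroscopic causal state between jumps. If some generating chain has all its rates positive, this constant is exact, and it vanishes only for Markov processes. In discrete time, under the analogous positivity assumption and with arbitrary state spaces allowed, the least entropy production is $(c+o(1))\log(1/\delta)$ for an explicit $c$. In the other direction, the transfer entropy into a Markov level is at most the entropy production hidden by the coarse-graining, and equality can occur. For finite continuous-time chains this yields a dichotomy: either the least dissipative generators of a process are all closed, or no generator with finite dissipation is closed. In equilibrium, closure can be tested from macroscopic data alone.

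## I. Introduction

Some macroscopic variables can be predicted and steered without any knowledge of the system that carries them. Rosas et al. [1] compared such levels to software and made the comparison precise. Building on earlier notions of closure [2, 3], they showed that informational and causal closure are equivalent. They also showed that, for instantaneous coarse-grainings, both imply computational closure.

That theory takes the microscopic system as given. It does not say what a physical system must spend to support a closed level, and Ref. [1] leaves the link with thermodynamics for future work. There is also a practical difficulty: closure is defined through a microscopic state that is rarely observed.

Here we address both questions by holding the macroscopic process fixed and letting the microscopic system vary. Many Markov chains generate exactly the same macroscopic statistics. They differ in their entropy production $\sigma$, and in the transfer entropy $\mathcal T$ from micro to macro, which vanishes exactly when the level is closed. We show that $\sigma$ and the macroscopic statistics constrain $\mathcal T$ from both sides.

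The main result is an uncertainty relation for closure. For finite continuous-time chains of any size,

$$\sigma\,\mathcal T\ \ge\ v^2-o(1)\qquad\text{as }\mathcal T\to0,$$

where $v$ depends only on the macroscopic process. We prove that $v^2$ is the exact constant under a positivity assumption on one chain generating that process. This cost is due to closure alone, since it arises even for statistics that can be generated in equilibrium.

Section II sets out the problem, and Section III presents the results informally. Section IV works through case studies, and Section V discusses implications and related work. The Appendix contains the formal statements and their proofs.

## II. Preliminaries

### A. One process, many substrates

A *substrate* for a macroscopic process $\mathbf Z$ is a stationary Markov chain $\mathbf X$ with a map $f$ such that $f(X_t)$ has the law of $\mathbf Z$. Unless stated otherwise, time is continuous and substrates are finite and irreducible, with no bound on their size.

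Two forecasts of the macroscopic future are available. The forecast $S_t$ made from the macroscopic past is the *causal state*, the state of the $\epsilon$-machine [4]. The forecast $\nu_{X_t}$ made from the microstate is the state of the $\upsilon$-machine of Ref. [1]. We include the present value $Z_t$ in both. The level is *closed* when the two forecasts agree. Computational closure implies the weaker property that $S_t$ is a function of $X_t$.

### B. Leak, dissipation and price

Following Ref. [3], we measure the failure of closure by the transfer entropy rate [5],

$$\mathcal T=\lim_{t\downarrow0}\frac1t\,I\big(X_0;Z_{[0,t]}\mid \overleftarrow Z_0\big),$$

and call it the *leak*. The *dissipation* $\sigma$ is the usual steady-state entropy production rate for states that are even under time reversal [6]. It vanishes exactly under detailed balance. The *price of closure* is

$$\Sigma(\delta)=\inf\{\sigma:\ \text{substrates of }\mathbf Z\text{ with }\mathcal T\le\delta\}.$$

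Every substrate in this infimum reproduces $\mathbf Z$ without error.

| Term | Explanation |
|---|---|
| Substrate | A Markov chain with a coarse-graining distributed as $\mathbf Z$ |
| Leak $\mathcal T$ | Rate at which the microstate improves macroscopic prediction |
| Dissipation $\sigma$ | Entropy production rate of the substrate |
| Price $\Sigma(\delta)$ | Least dissipation compatible with leak at most $\delta$ |
| Speed $v$ | Mean Fisher speed of the causal state between jumps |
| Retraceable | Having a finite $\epsilon$-machine that moves only at jumps, each move being undone by the reverse jump |

*Table I. Main concepts.*

## III. A thermodynamic approach to closure

### A. Why does closure need a clock?

When $\mathbf Z$ has memory, its causal state usually moves even while $Z_t$ stays constant. For an ion channel with non-exponential dwell times, the best forecast depends on the time since the last jump [7]. A nearly closed substrate must follow this motion, so it must keep time.

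The relevant measure of motion is the Fisher information that the entire future carries about a small additional wait. The *speed* $v$ is the mean square root of this information (Definition 3).

Clock noise is what produces the leak. We show that $\mathcal T$ is at least the rate at which microscopic transitions revise the forecast $\nu_{X_t}$ in ways the macroscopic observer cannot see (Lemma 1). Suppressing this noise while maintaining the motion costs dissipation.

### B. An uncertainty relation for closure

Our first result (Theorem 1) holds for every process that has a substrate. For each $0<v_0<v$ there is a constant $C$, depending only on $\mathbf Z$ and $v_0$, such that every substrate satisfies

$$\mathcal T\ \ge\ \frac{v_0^2}{\sigma+C}.$$

Our second result (Theorem 2) assumes that $\mathbf Z$ has at least one *well-connected* substrate (Definition 4). Any finite chain with all rates positive qualifies. Then

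$$\lim_{\delta\downarrow0}\ \delta\,\Sigma(\delta)=v^2,$$

and $v=0$ only if $\mathbf Z$ is Markov. Within this class, any macroscopic memory makes the price diverge as $1/\delta$.

The substrates that approach this limit store a discretised Bayesian belief about a reference system. They update it by nearly reversible steps, and their errors cancel exactly in the macroscopic law.

### C. Leaks must also be paid for

Dissipation bounds the leak from above as well. If $\mathbf Z$ is Markov, with entropy production $\sigma_Z$, then every substrate with finite dissipation satisfies

$$\mathcal T\le\sigma-\sigma_Z,$$

and equality can occur. For non-Markov levels there is one further term, computed from how often a jump is immediately reversed (Theorem 3).

This leads to a dichotomy (Theorem 4). A process has a closed substrate with finite dissipation exactly when it is *retraceable*: its $\epsilon$-machine is finite, moves only at jumps, and returns to its previous state when a jump is reversed. In that case the $\epsilon$-machine is a least dissipative substrate, and every substrate with the same dissipation is closed.

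In equilibrium, computational closure therefore implies causal closure. Moreover, closure becomes a property of the macroscopic law, with an explicit test (Proposition 1).

### D. Discrete time

In discrete time, which is the setting of Ref. [1], the clock comes for free. What remains is the cost of logical irreversibility. Let $c$ be the probability that returning to the previous macroscopic value would fail to restore the previous causal state.

Suppose that $\mathbf Z$ is a function of a finite chain with positive transition probabilities, and allow substrates with arbitrary state spaces. Then (Theorem 5)

$$\Sigma(\delta)=(c+o(1))\log(1/\delta).$$

Again the constant vanishes only for Markov processes.

## IV. Case studies

### A. An ion channel

Consider a channel that alternates between independent open and shut periods. Open periods are exponential, shut periods $\tau$ have density $\rho$, and a full cycle has mean length $\bar t$. Definition 3 gives

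$$v=\frac1{\bar t}\int_0^\infty \mathbb P(\tau>u)\,\sqrt{\operatorname{Var}\big[(\log\rho)'(\tau)\mid\tau>u\big]}\;du .$$

Take $\rho(t)=\frac12e^{-t}+e^{-2t}$ and open periods of rate $4$, so that $\bar t=1$. Then

$$v=\frac12\int_0^1\sqrt{\frac{(1+s)\log(1+2s)}{2s}-1}\;ds\approx0.093 .$$

This process has an equilibrium substrate with two shut states, each entered at rate $2$ and left at rates $1$ and $2$. It also has a well-connected substrate. There the shut states interconvert at rate $0.3$, are entered at rates $0.5$ and $3.5$, and reopen at rates $0.8$ and $1.6$.

Thus the statistics can be produced without dissipation, while producing them with leak $\delta$ costs asymptotically $v^2/\delta\approx0.0086/\delta$.

### B. A Markov level with hidden preferences

Let a walker jump among four sites while holding a hidden preference for its next site. The preference can be updated so that the visible walk is exactly Markov and symmetric (Example 1). The level is then computationally closed but has a positive leak. That leak equals the dissipation, $\mathcal T=\sigma=\log2$.

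### C. Equilibrium systems

Consider a walk on a ring of six sites labelled $a,b,c,a,b,c$, with a different symmetric rate on each bond. For generic rates the label is not Markov. It is nevertheless closed, because the initial site and the labels determine the whole path (see Eq. (4)). Memory of this retraceable kind costs nothing.

For Glauber dynamics on a finite graph, or any other chain with detailed balance, Proposition 1 gives a direct test. An observer who knows the microstate predicts $Z_t$ with Brier loss exactly $\mathbb P(Z_{-t}\ne Z_t)$. The level is closed precisely when macroscopic forecasts attain this value at every lag. No microscopic machine has to be estimated.

## V. Discussion

### A. What closure costs

For finite autonomous Markov systems, exactly closed levels at finite dissipation are restricted to retraceable machines. These include the lumpable Markov levels familiar from statistical physics, and they resemble Bennett's Brownian computers [12]. A level whose forecast changes between jumps can only be approximately closed, and its leak falls no faster than the inverse of the dissipation.

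### B. Related literature and future work

Theorem 1 is related to thermodynamic uncertainty relations and the cost of Brownian clocks [8]. Its Cauchy–Schwarz step is standard in that literature [9], where Fisher speeds also appear [10]. Those results concern currents or the evolution of ensembles. The new steps here are to connect the leak with the noise of a forecast, to obtain a constant that depends only on the macroscopic law, and to attain it without changing that law.

Thermodynamic inference bounds the dissipation needed to generate observed statistics [14, 15], with no requirement of closure. Other inequalities relate dissipation to the prediction of an external signal [16], or to transfer entropy between the parts of a bipartite system [17].

That Markov functions of reversible chains are strongly lumpable goes back to Burke and Rosenblatt [11]. Theorem 3 is a sharp nonequilibrium form of this fact. Proposition 1 uses the elementary identity behind reflection positivity [18]. The construction in Theorem 2 combines intertwining [19] with a fluid limit [20].

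The closest precedent for Theorem 5 is the work of Riechers et al. [13]. They found that non-reciprocal logical transitions under time-symmetric control cost a multiple of the logarithm of the inverse error. In Theorem 5 the output has no statistical error, and the cost is set by the leak.

Several cases remain open. Without the positivity assumption, the $1/\delta$ law is proved only as a lower bound. We do not find the growth of $\Sigma$ for non-retraceable processes with $v=0$. We also do not treat momenta, externally timed protocols, or coarse-grainings with memory of their own.

### C. Final remarks

Closure is defined by comparing a macroscopic level with its microscopic substrate. In the setting studied here, one number about the substrate, its dissipation, is enough to bound that comparison from both sides.

## Appendix: FORMAL THEORY OF DISSIPATION AND CLOSURE

### 1. Scenario and basic assumptions

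Logarithms are natural, and $D$ denotes relative entropy. Both the past $\overleftarrow Z_t$ and the future $\overrightarrow Z_t$ include $Z_t$. The process $\mathbf Z$ takes at least two values and has at least one substrate. Time is continuous until Section 7.

We write $\psi(p,q)=p\log(p/q)-p+q$. This function is homogeneous, convex and lower semicontinuous, and $\psi(p,q)\ge(\sqrt p-\sqrt q)^2$. Besides Pinsker's inequality, we use three standard facts.

- *Variational bound.* $D(\nu'\|\nu)\ge\nu'(g)-\log\nu(e^g)$ for bounded $g$.
- *Jump processes* [21]. Two jump processes with the same initial state and bounded predictable intensities $p,q$ have relative entropy $\mathbb E\int\sum\psi(p,q)\,dt$. The sum is over possible jumps, and the expectation is under the first law.
- *Birkhoff contraction* [22]. Matrices preserving positive vectors do not expand Hilbert's projective metric. A strictly positive matrix contracts it by a factor below one and has an image of finite diameter.

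**Definition 1 (Substrate).** A substrate is a stationary irreducible Markov chain $\mathbf X$ on a finite set, with rates $k(x,x')$ and stationary law $\pi$, together with a map $f$ such that $(f(X_t))_t$ has the law of $\mathbf Z$.

The fibres of $f$ are called *classes*. A transition is *hidden* if it stays in its class, and *visible* otherwise. Its flux is $\Gamma(x,x')=\pi(x)k(x,x')$. For $a\ne f(x)$, let $h_x(a)$ be the total rate from $x$ into class $a$, and let

$$\lambda_t(a)=\mathbb E[h_{X_t}(a)\mid\overleftarrow Z_t].$$

This is the jump intensity of $\mathbf Z$ given its past, so it does not depend on the substrate. We write $h_x$ and $\lambda_t$ for the sums over $a$.

**Definition 2 (Dissipation and leak).**

$$\sigma=\sum_{x\ne x'}\Gamma(x,x')\log\frac{\Gamma(x,x')}{\Gamma(x',x)},\qquad \mathcal T=\mathbb E\sum_{a\ne Z_0}\psi\big(h_{X_0}(a),\lambda_0(a)\big).$$

By stationarity, the ratio of fluxes in $\sigma$ may be replaced by the ratio of rates.

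Let $\nu_x$ be the law of $\overrightarrow Z_0$ given $X_0=x$. For a vector $\beta$ supported on one class, put $\nu_\beta=\sum_x\beta(x)\nu_x$ and $h_\beta=\sum_x\beta(x)h_x$. The causal state is $S_t=\nu_{\beta_t}$, where $\beta_t=\mathbb P(X_t=\cdot\mid\overleftarrow Z_t)$ is the filter.

Let $\tau$ be the time of the first macroscopic jump, and $\zeta$ the path from that jump onwards. Let $W_u\nu$ be the law under $\nu$ of the path shifted by $u$, given $\tau>u$. If $Q_z$ is the block of the generator on class $z$, then $W_u\nu_\beta=\nu_{\beta(u)}$ with $\beta(u)\propto\beta e^{uQ_z}$. Its derivative at $u=0$ is

$$\dot\nu_\beta=\nu_{V(\beta)},\qquad V(\beta)=\beta Q_z+h_\beta\,\beta. \tag{1}$$

In particular,

$$\dot\nu_x=\sum_{x'\ne x:\,f(x')=f(x)}k(x,x')\,(\nu_{x'}-\nu_x). \tag{2}$$

Almost surely some time has passed since the last jump, so the support of $\beta_0$ is closed under hidden transitions. Hence $\dot S_0$ has a bounded density with respect to $S_0$.

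**Definition 3 (Speed).** $v=\mathbb E\,\big\|d\dot S_0/dS_0\big\|_{L^2(S_0)}$.

The speed depends only on the law of $\mathbf Z$. If $v=0$, stationarity and Fubini's theorem show that $W_uS_0$ is almost surely constant for $u<\tau$. By analyticity it is then constant for all $u\ge0$.

### 2. The leak as noise in the forecast

Put $\nu_{x\to a}=\nu_x$ if $a=f(x)$. If $h_x(a)>0$, put $\nu_{x\to a}=\sum_{f(x')=a}k(x,x')\nu_{x'}/h_x(a)$. Let $\ell(t)=I(X_0;Z_{[0,t]}\mid\overleftarrow Z_0)$.

**Lemma 1.** *For every substrate the following hold.*

*(a) $\ell(t)\le t\mathcal T$, and $\ell(t)/t\to\mathcal T$ as $t\downarrow0$. In particular, the level is closed if and only if $\mathcal T=0$.*

*(b) One has*

$$\mathcal T\ \ge\ \sum_{x\ne x'}\Gamma(x,x')\,D\big(\nu_{x'}\,\|\,\nu_{x\to f(x')}\big). \tag{3}$$

*Equality holds if, within each class, the laws $\nu_x$ have bounded densities with respect to each other.*

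*Proof.* (a) Condition on $\overleftarrow Z_0$ and $X_0$. Define a comparison process with the same hidden rates, which enters class $a$ at the rate $\lambda_u(a)$ computed from its own macroscopic path. It lands in proportion to $k(x,\cdot)$, or arbitrarily if $h_x(a)=0$. Its macroscopic path has law $S_0$.

By the formula for jump processes, the mean relative entropy of $\mathbf X$ from this process on $[0,t]$ is $t\mathcal T$. Data processing gives $\ell(t)\le t\mathcal T$. Conversely,

$$\ell(t)\ge\mathbb E\sum_{a\ne Z_0}\psi\big(\mathbb P(Z_t=a\mid X_0),\,\mathbb P(Z_t=a\mid\overleftarrow Z_0)\big).$$

Dividing by $t$ and applying Fatou's lemma gives $\liminf\ell(t)/t\ge\mathcal T$.

(b) The quantity $m=I(X_0;\overrightarrow Z_0\mid\overleftarrow Z_0)$ is finite. The chain rule gives

$$m=\ell(t)+I(X_0;\overrightarrow Z_t\mid\overleftarrow Z_t).$$

Stationarity and the Markov property give

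$$m=I(X_0,X_t;\overrightarrow Z_t\mid\overleftarrow Z_t)=I(X_0;\overrightarrow Z_t\mid\overleftarrow Z_t)+I(X_t;\overrightarrow Z_t\mid X_0,\overleftarrow Z_t).$$

Comparing the two expressions,

$$\ell(t)=\mathbb E\,D(\nu_{X_t}\|\bar\nu),\qquad\bar\nu=\mathbb E[\nu_{X_t}\mid X_0,Z_{[0,t]}]. \tag{4}$$

With probability $t\Gamma(x,x')+O(t^2)$, the only transition in $[0,t]$ is $x\to x'$. On that event, $\bar\nu$ is within $O(t)$ of $\nu_{x\to f(x')}$ in total variation. Lower semicontinuity of $D$ now yields (3).

For equality, note that replacing $\bar\nu$ by another law determined by $(X_0,Z_{[0,t]})$ can only increase (4). Use $\nu_{X_0\to Z_t}$ when it is defined, and otherwise any $\nu_x$ from the class of $Z_t$. Paths without transitions contribute nothing. Paths with two or more contribute $O(t^2)$, because the densities are bounded. ∎

### 3. The uncertainty relation

**Theorem 1.** *For every $0<v_0<v$ there is a constant $C$, depending only on $v_0$ and the law of $\mathbf Z$, such that every substrate satisfies $\mathcal T\ge v_0^2/(\sigma+C)$.*

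*Proof.* We construct a current on the hidden transitions whose mean is close to $v$ and whose mean square is at most about $2\mathcal T$.

*Step 1: test functions.* A test function $G$ is a finite sum of products $\chi(\tau)H(\zeta)$. Here $\chi$ is smooth with compact support in $(0,\infty)$, and $H$ is bounded and depends on a bounded time interval. Write $G'=\partial_\tau G$. Differentiating $W_u\nu(G)=\nu(G(\tau-u,\zeta))/\nu(\tau>u)$ gives

$$\dot\nu_x(G)=h_x\nu_x(G)-\nu_x(G'),\qquad \dot S_0(G)=\lambda_0S_0(G)-S_0(G'). \tag{5}$$

Let $d(\nu,\nu')=\sum_{L\ge1}2^{-L}\,\mathrm{TV}_L(\nu,\nu')$, where $\mathrm{TV}_L$ is total variation on $[0,L]$. The quantities $\nu(G)$, $\nu(G')$ and $\nu(G^2)$ are $d$-Lipschitz in $\nu$.

Fixing one reference substrate shows that $\lambda_0$ is bounded, and that $S_0$ lies in the convex hull of finitely many laws. Hence a single sequence $(G_i)$ of test functions is almost surely dense in $L^2(S_0)$, and

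$$\|d\dot S_0/dS_0\|_{L^2(S_0)}=\sup\{\dot S_0(G_i):S_0(G_i^2)<1\}.$$

By monotone convergence and inner regularity, there are finitely many disjoint compact sets $K_i$ of laws such that $\nu(G_i^2)<1$ on $K_i$ and $\sum_i\mathbb E[\mathbf 1_{K_i}(S_0)\dot S_0(G_i)]>v_0$.

Put $\omega_i(\nu)=(1-d(\nu,K_i)/r)^+$. For small $r$ these Lipschitz weights have disjoint supports, $\nu(G_i^2)\le1$ wherever $\omega_i(\nu)>0$, and

$$M:=\sum_i\mathbb E[\omega_i(S_0)\dot S_0(G_i)]>v_0 .$$

Let $B=2\max_i\|G_i\|_\infty$, and choose $\eta>0$ with $M^2e^{-\eta B}>v_0^2$. All constants below depend only on these choices and on the law of $\mathbf Z$.

*Step 2: the current and its fluctuations.* Take any substrate. We may assume that $\sigma<\infty$ and $\mathcal T\le1$, since otherwise the claim holds with $C\ge v_0^2$. For $x,x'$ in one class, put $\Delta_i=\nu_{x'}(G_i)-\nu_x(G_i)$ and $D_{xx'}=D(\nu_{x'}\|\nu_x)$. Define

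$$\phi(x,x')=\sum_i\min\{\omega_i(\nu_x),\omega_i(\nu_{x'})\}\;\Delta_i\,\mathbf 1\{|\Delta_i|\le\eta\}.$$

This function is antisymmetric, and at most one of its terms is nonzero. For that term $\nu_x(G_i^2)\le1$. The variational bound with $g=\theta(G_i-\nu_x(G_i))$ gives

$$D_{xx'}\ge\theta\Delta_i-\tfrac12\theta^2e^{\eta B}\qquad(|\theta|\le\eta).$$

Taking $\theta=\Delta_ie^{-\eta B}$ shows that $\phi^2\le2e^{\eta B}D_{xx'}$. By (3), $\sum\Gamma\phi^2\le2e^{\eta B}\mathcal T$, where the sum is over hidden transitions.

Now pair each transition with its reverse. Cauchy–Schwarz and the inequality $(p-q)\log(p/q)\ge2(p-q)^2/(p+q)$ give

$$\Big(\sum\Gamma\phi\Big)^2\le\frac\sigma2\sum\Gamma\phi^2\le e^{\eta B}\sigma\mathcal T. \tag{6}$$

*Step 3: the mean current.* By Pinsker's inequality, both $|\Delta_i|$ and $|\omega_i(\nu_{x'})-\omega_i(\nu_x)|$ are at most $C\sqrt{D_{xx'}}$. Also $|\Delta_i|\mathbf 1\{|\Delta_i|>\eta\}\le\Delta_i^2/\eta$. Therefore

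$$\Big|\phi(x,x')-\sum_i\omega_i(\nu_x)\Delta_i\Big|\le CD_{xx'}.$$

Summing against $\Gamma$ and using (2) and (3),

$$\sum\Gamma\phi=\sum_i\mathbb E\big[\omega_i(\nu_{X_0})\,\dot\nu_{X_0}(G_i)\big]+O(\mathcal T).$$

Lemma 1(a) and Pinsker's inequality give

$$\mathbb E\,d(\nu_{X_0},S_0)\le\sum_L2^{-L}\sqrt{L\mathcal T/2}\le\sqrt{\mathcal T}.$$

The lower bound on $\psi$ and Cauchy–Schwarz give $\mathbb E|h_{X_0}-\lambda_0|\le2\sqrt{\mathcal T\,\mathbb E\lambda_0}$. By (5), it follows that $\sum\Gamma\phi=M+O(\sqrt{\mathcal T})$.

Combining this with (6) gives $M^2e^{-\eta B}\le(\sqrt\sigma+C)^2\,\mathcal T$. The left side equals $(1+\varepsilon)v_0^2$ for some $\varepsilon>0$. Since $(\sqrt\sigma+C)^2\le(1+\varepsilon)(\sigma+C^2/\varepsilon)$, the theorem follows. ∎

### 4. Attaining the bound

**Definition 4 (Well connected).** A substrate is well connected if all its hidden rates are positive and, for any two classes, the rates between them in both directions are either all positive or all zero.

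**Theorem 2.** *If $\mathbf Z$ has a well-connected substrate, then $v<\infty$ and $\lim_{\delta\downarrow0}\delta\,\Sigma(\delta)=v^2$. Moreover, $v=0$ if and only if $\mathbf Z$ is Markov.*

*Proof.* Theorem 1 gives the lower bound on the limit, so we construct substrates that match it.

Let $\mathbf Y$ be well connected, with generator $Q$, blocks $Q_z$ and $Q_{za}$, and smallest positive rate $q$. Let $\mathcal P_z$ be the probability simplex on class $z$. The filter $\beta_t$ of $\mathbf Y$ follows the field $V$ of (1) between jumps. At a jump to $a$ it moves by

$$\Phi_a(\beta)=\beta Q_{za}/h_\beta(a),\qquad h_\beta(a)=\beta Q_{za}\mathbf 1 .$$

We write $|\cdot|$ for the $\ell^1$ norm.

*Step 1: consequences of positivity.* The matrix $Q_z$ has a positive right eigenvector. Hence the entries of $e^{uQ_z}\mathbf 1$ are comparable, uniformly in $u$. The same holds for each nonzero column of $e^{uQ_z}Q_{za}$, which is the joint density of the first jump time and landing state. So $\nu_y\le C\nu_{y'}$ within each class.

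It follows that the seminorm $\|e\|_\beta=\|d\nu_e/d\nu_\beta\|_{L^2(\nu_\beta)}$ on zero-sum vectors is continuous in $(e,\beta)$. Uniformly for $\beta,\beta+e\in\mathcal P_z$,

$$D(\nu_{\beta+e}\|\nu_\beta)=\tfrac12\|e\|_\beta^2+O(|e|^3). \tag{7}$$

Also $v=\mathbb E\|V(\beta_0)\|_{\beta_0}<\infty$.

The coordinates of $\Phi_a(\beta)$ are bounded away from zero, and $V(\beta)(y)\ge q-C\beta(y)$. Hence the filter stays in a compact subset $K$ of the relative interiors of the simplices.

*Step 2: directions and rates.* Call $\mathbf 1_{y'}-\mathbf 1_y$ a unit move. Every nonzero zero-sum vector $R$ has the expansion

$$R=\sum_{y,y'}\frac{R^-(y)R^+(y')}{|R^+|}\,(\mathbf 1_{y'}-\mathbf 1_y), \tag{8}$$

whose coefficients are nonnegative, continuous and $O(|R|)$.

Fix $\varepsilon>0$ and define the norm $|e|_\beta=\|e\|_\beta+\varepsilon|e|$. Near any point of $\mathcal P_z$, approximate $V$ by a fixed multiple of an integer vector and expand the small remainder by (8). A partition of unity then gives a finite set $E$ of nonzero integer zero-sum vectors, and continuous functions $c_e\ge0$, with

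$$\sum_ec_e(\beta)\,e=V(\beta),\qquad n(\beta):=\sum_ec_e(\beta)|e|_\beta<|V(\beta)|_\beta+\varepsilon .$$

We take $E$ to be symmetric and to contain all unit moves. Adding one small constant to every $c_e$ makes them all positive and preserves both relations.

For $A>0$ put $r_e=c_e+A(c_e+c_{-e})/|e|_\beta$, so that $\sum_er_ee=V$. Using $(r-r')\log(r/r')\le(r-r')^2/\min(r,r')$, we obtain

$$\sum_er_e\log\frac{r_e}{r_{-e}}\le\frac nA,\qquad\frac12\sum_er_e\|e\|_\beta^2\le An+C_\varepsilon, \tag{9}$$

where $C_\varepsilon$ does not depend on $A$.

Finally, multiply all the $r_e$ by one positive continuous function. We take it equal to $1$ near $K$, and so small on the boundary of $\mathcal P_z$ that $\sum_er_e|e|<q$ there.

*Step 3: the substrate.* For a large integer $N$, the states of $\mathbf X^N$ are the points $\beta\in\mathcal P_z$ with $N\beta$ integral, and $f(\beta)=z$.

For the hidden transitions, let $\beta\to\beta+e/N$ have rate $Nr_e(\beta)$ whenever the target lies in $\mathcal P_z$. Let $R(\beta)$ be $V(\beta)$ minus the mean velocity of these moves. This residual is bounded, vanishes near $K$, and is positive in each coordinate where $\beta$ vanishes. Its expansion (8) therefore uses only available moves. Add $N$ times its coefficients to the rates of those moves.

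The hidden mean velocity is now exactly $V(\beta)$. Every hidden transition has a reverse, and its rate lies between $N/C$ and $CN$.

For the visible transitions, let $\beta$ jump to each adjacent class $a$ at total rate $h_\beta(a)$. With probability $N^{-2}$ it lands uniformly in that class. Otherwise it lands on an unbiased random rounding of

$$\tilde\beta=\frac{\Phi_a(\beta)-N^{-2}u_a}{1-N^{-2}}\in\mathcal P_a,$$

where $u_a$ is the centre of $\mathcal P_a$. To round, add one uniform variable on $[0,1)$ to the partial sums of $N\tilde\beta$ and take integer parts. The rounding error is $O(1/N)$, and the overall mean landing point is exactly $\Phi_a(\beta)$. All rates between adjacent classes lie between $N^{-C}$ and $C$, and the chain is irreducible.

*Step 4: the macroscopic law is exact.* Let $Q^N$ be the new generator, and let $\Lambda$ be the stochastic matrix whose row indexed by $\beta$ is $\beta$. That row of $Q^N\Lambda$ equals $V(\beta)-h_\beta\beta=\beta Q_z$ on class $z$. On class $a$ it equals $h_\beta(a)\Phi_a(\beta)=\beta Q_{za}$. Thus $Q^N\Lambda=\Lambda Q$.

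The matrix $\Lambda$ also intertwines the projections onto classes. Comparing finite-dimensional distributions shows that the macroscopic future from state $\beta$ has law $\nu_\beta$. Moreover, $\Lambda$ carries the stationary law of $\mathbf X^N$ to that of $\mathbf Y$. So $\mathbf X^N$ is a substrate of $\mathbf Z$.

*Step 5: the substrate tracks the filter.* Regard $\beta_t$ as a function of the macroscopic past. We claim that $|X_0^N-\beta_0|\to0$ in probability.

Let $\Psi_L$ be the map that updates a belief along $Z_{[-L,0]}$, using the Lipschitz maps $V$ and $\Phi_a$. Then $\beta_0=\Psi_L(\beta_{-L})$. The process $X^N$ obeys the same equations with two error terms. The first is a martingale from the hidden transitions, with mean quadratic variation $O(L/N)$. The second consists of the landing errors, with total mean size $O(L/N)$.

The law of the number of macroscopic jumps does not depend on $N$. Doob's and Grönwall's inequalities therefore give $|X^N_0-\Psi_L(X^N_{-L})|\to0$ in probability for fixed $L$. By Birkhoff contraction at each jump, the diameter of the image of $\Psi_L$ tends to zero in probability as $L\to\infty$. This proves the claim.

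*Step 6: the cost.* Put $\bar n=\mathbb E\,n(\beta_0)\le v+O(\varepsilon)$, and compute $\sigma_N$ from ratios of rates. Visible transitions contribute $O(\log N)$. Hidden transitions contribute $N$ times the mean of a uniformly bounded function of $X_0^N$. Near $K$, this function converges uniformly to $\sum_er_e\log(r_e/r_{-e})$.

By Step 1, equality holds in (3) for $\mathbf X^N$. By (7), visible transitions contribute $O(N^{-2})$ to $\mathcal T_N$. Hidden transitions contribute $1/N$ times the mean of a uniformly bounded function, which near $K$ converges uniformly to $\frac12\sum_er_e\|e\|_\beta^2$.

Step 5 and (9) now give

$$\limsup_N\sigma_N/N\le\bar n/A,\qquad\limsup_NN\mathcal T_N\le A\bar n+C_\varepsilon .$$

Taking $N=\lceil(A\bar n+C_\varepsilon+1)/\delta\rceil$ yields

$$\limsup_{\delta\downarrow0}\delta\,\Sigma(\delta)\le\bar n^2+\bar n(C_\varepsilon+1)/A .$$

Letting $A\to\infty$ and then $\varepsilon\to0$ proves the limit.

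Finally, if $\mathbf Z$ is Markov then $\dot S_0=0$. Conversely, if $v=0$ then $S_0=\lim_{u\to\infty}W_uS_0$. By Perron–Frobenius this limit depends only on $Z_0$, so $\mathbf Z$ is Markov. ∎

### 5. An upper bound on the leak

Let $J(z,a)$ be the stationary flux of macroscopic jumps $z\to a$, and put $\bar h(z,a)=J(z,a)/\mathbb P(Z_0=z)$. Let $b(z,a)$ be the rate of jumping to $a$ immediately after arriving in $z$ from $a$. Thus the path $a\to z\to a$ has probability $J(a,z)b(z,a)t^2/2+o(t^2)$ on $[0,t]$. Define the macroscopic quantities

$$\bar\sigma=\sum_{z\ne a}J(z,a)\log\frac{J(z,a)}{J(a,z)},\qquad\kappa=\sum_{z\ne a}J(z,a)\log\frac{b(z,a)}{\bar h(z,a)} .$$

**Theorem 3.** *Every substrate with $\sigma<\infty$ satisfies $\mathcal T\le\sigma-\bar\sigma+\kappa$. If $\mathbf Z$ is Markov, this reads $\mathcal T\le\sigma-\sigma_Z$.*

*Proof.* Define $h^*_x(a)$ by $\pi(x)h^*_x(a)=\sum_{f(x')=a}\Gamma(x',x)$. Since $\sigma<\infty$, it is positive exactly when $h_x(a)$ is. By the Markov property,

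$$\sum_{f(x)=z}\pi(x)\,h^*_x(a)\,h_x(a)=J(a,z)\,b(z,a). \tag{10}$$

Convexity of $p\log p$ gives the first inequality below. The log-sum inequality gives the second, since hidden transitions contribute a nonnegative amount to $\sigma$:

$$\mathcal T\le\sum_{x,a}\pi(x)h_x(a)\log\frac{h_x(a)}{\bar h(f(x),a)},\qquad\sigma\ge\sum_{x,a}\pi(x)h_x(a)\log\frac{h_x(a)}{h^*_x(a)} .$$

Subtract, and apply Jensen's inequality in each class with weights $\pi(x)h_x(a)/J(z,a)$. By (10),

$$\mathcal T-\sigma\le\sum_{z\ne a}J(z,a)\log\frac{J(a,z)\,b(z,a)}{J(z,a)\,\bar h(z,a)}=\kappa-\bar\sigma .$$

For Markov $\mathbf Z$ we have $b=\bar h$ and $\bar\sigma=\sigma_Z$. ∎

**Example 1 (Equality).** Let $m\ge2$. The microstates are the pairs $(z,a)$ of distinct elements of a set of size $m+2$, with $f(z,a)=z$. For distinct $z,a,a'$, give $(z,a)\to(a,a')$ rate $1$ and its reverse rate $1/m$. The stationary law is uniform, and $\sigma=(m-1)\log m$.

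The time-reversed chain enters every other class at rate $1$ from every microstate. Hence $\mathbf Z$ is a symmetric Markov chain with unit rates, and $\sigma_Z=0$. In forward time, $(z,a)$ enters class $a$ at rate $m$, and each of the other $m$ classes at rate $1/m$. So $\mathcal T=(m-1)\log m=\sigma$.

### 6. Exact closure and equilibrium

**Definition 5 (Retraceable).** The process $\mathbf Z$ is retraceable if its causal states form a finite Markov chain $\mathbf S$ with no hidden transitions, with at most one transition from each state into each class, and with a reverse for every transition.

We write $\sigma_S$ for the dissipation of $\mathbf S$ whenever it is a finite chain.

**Theorem 4.**

*(a) $\mathbf Z$ has a closed substrate with $\sigma<\infty$ if and only if it is retraceable.*

*(b) If $\sigma<\infty$ and $S_t$ is a function of $X_t$, then $\mathcal T\le\sigma-\sigma_S$. In particular, computational closure implies closure when $\sigma=0$.*

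*(c) If $\mathbf Z$ is retraceable, the inequality in (b) holds for every substrate with $\sigma<\infty$. The least dissipation is then $\sigma_S$, and every substrate attaining it is closed.*

*Proof.* (a) If $\mathbf Z$ is retraceable, then $\mathbf S$ is itself a closed substrate with finite dissipation.

Conversely, if $\mathcal T=0$ then $S_t=\nu_{X_t}$ takes finitely many values. It is Markov, as causal states always are. By (3), every transition satisfies $\nu_{x'}=\nu_{x\to f(x')}$. So hidden transitions of $\mathbf X$ leave $S_t$ unchanged.

For a visible transition, $\nu_{x\to a}$ is determined by $\nu_x$ and $a$. Indeed, it is the limit as $u\downarrow0$ of the law of $\zeta$ given $\tau\le u$ and $\zeta_0=a$. Hence $\mathbf S$ has at most one transition from each state into each class. Finite $\sigma$ supplies the reverse transitions.

(b) Here $\mathbf X$ is a substrate for the Markov chain $\mathbf S$. By Theorem 3, its leak into $\mathbf S$ is at most $\sigma-\sigma_S$. The pasts of $\mathbf S$ and $\mathbf Z$ determine each other, and the jump intensities of $\mathbf Z$ are sums of those of $\mathbf S$. Since $\psi$ is subadditive, the leak into $\mathbf Z$ is no larger.

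(c) By Definition 5, each causal state has at most one successor and one predecessor in each class. Given $Z_{[-t,0]}$, the states $S_{-t}$ and $S_0$ therefore determine each other. Hence

$$H(S_0\mid\overrightarrow Z_0)=H(S_{-t}\mid\overrightarrow Z_{-t})=H(S_0\mid\overrightarrow Z_{-t})\to0\qquad(t\to\infty).$$

So $S_0$ is a function of the future as well as of the past. On any substrate, past and future are independent given $X_0$. Thus $S_0$ is a function of $X_0$, and (b) applies. ∎

**Proposition 1.** *Suppose that $\sigma=0$. Let $\hat p$ be any forecast of $Z_t$ made from $\overleftarrow Z_0$, where $t>0$. Then*

$$\mathbb E\sum_a\big(\mathbb P(Z_t=a\mid X_0)-\hat p(a)\big)^2=\mathbb E\sum_a\big(\mathbf 1\{Z_t=a\}-\hat p(a)\big)^2-\mathbb P(Z_{-t}\ne Z_t).$$

*The level is closed if and only if, for every $t>0$, some forecast makes the right side zero.*

*Proof.* By detailed balance, $Z_{-t}$ and $Z_t$ are independent and identically distributed given $X_0$. So

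$$\mathbb P(Z_{-t}\ne Z_t)=\mathbb E\sum_a\operatorname{Var}(\mathbf 1\{Z_t=a\}\mid X_0),$$

and the identity is the orthogonal decomposition of the squared error.

Under closure, the forecast given by $S_0$ makes both sides zero. Conversely, if they vanish then $\mathbb P(Z_t=a\mid X_0)=\mathbb P(Z_t=a\mid\overleftarrow Z_0)$. Dividing by $t\downarrow0$ gives $h_{X_0}(a)=\lambda_0(a)$ for $a\ne Z_0$, so $\mathcal T=0$. ∎

### 7. Discrete time

Now let a substrate be any stationary discrete-time Markov chain, on a standard Borel space, with a coarse-graining distributed as $\mathbf Z$. Put $\mathcal T=I(X_0;Z_1\mid\overleftarrow Z_0)$. Let $\sigma$ be the relative entropy of the law of $(X_0,X_1)$ from that of $(X_1,X_0)$.

For a forecast $\nu$, let $\nu^a$ be the law of $\overrightarrow Z_1$ given $Z_1=a$. Thus $S_1=S_0^{Z_1}$. Define

$$c=\mathbb P\big(S_1^{Z_0}\ne S_0\big).$$

**Theorem 5.** *Let $\mathbf Z$ be a function of a stationary finite Markov chain $\mathbf Y$ whose transition matrix $P$ is strictly positive. Then $\Sigma(\delta)=(c+o(1))\log(1/\delta)$ as $\delta\downarrow0$. Moreover, $c=0$ if and only if $\mathbf Z$ is Markov.*

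*Proof. Lower bound.* For forecasts $\nu,\nu'$, where $\nu'$ has present value $a$, and for a finite word $w$, put

$$R_w(\nu,\nu')=\nu(Z_1=a,\ Z_2Z_3\cdots\text{ begins with }w)-\nu(Z_1=a)\,\nu'(Z_1Z_2\cdots\text{ begins with }w).$$

When $\nu(Z_1=a)>0$, these numbers all vanish exactly if $\nu'=\nu^a$. So $R_w(S_0,S_1)=0$. Given $\varepsilon>0$, choose $L$ and $\eta>0$ such that $\max_{|w|\le L}|R_w(S_1,S_0)|>2\eta$ with probability at least $c-\varepsilon$.

Take a substrate with $\mathcal T\le\delta$. The chain rule and data processing give $\ell(j)\le j\delta$. By Pinsker's inequality, replacing $S_0,S_1$ by $\nu_{X_0},\nu_{X_1}$ changes each of these finitely many $R_w$ by $O(\delta)$ in mean square.

Consider the set of pairs $(x,x')$ with $\max_{|w|\le L}|R_w(\nu_{x'},\nu_x)|>\eta$. It has probability at least $c-\varepsilon-O(\delta)$ under $(X_0,X_1)$, and $O(\delta)$ under $(X_1,X_0)$. Data processing gives $\sigma\ge(c-\varepsilon)\log(1/\delta)-O(1)$.

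*Upper bound.* Let $\mu$ be the law of $S_0$, and let $\mathsf R(s,\cdot)$ be the law of $S_{-1}$ given $S_0=s$. Let $\pi$ be the law of $Y_0$ and $\beta_s$ its law given $S_0=s$, so that $s=\nu_{\beta_s}$. Put $\theta=\frac12\min P$. For small $\varepsilon$, define a chain on the disjoint union of the causal states and the states of $\mathbf Y$.

- From a causal state $s$, follow the $\epsilon$-machine with probability $1-\varepsilon$, and follow $\mathsf R$ with probability $\varepsilon\theta$. Move to $y$ with probability $\varepsilon\big[(\beta_sP)(y)-\theta\int\mathsf R(s,ds')\beta_{s'}(y)\big]$, which lies in $[\varepsilon\theta,\varepsilon]$.
- From a state $y$, move to a causal state drawn from $\mu$ with probability $\theta$. Move to $y'$ with probability $P(y,y')-\theta\pi(y')$.

Attach the forecast $s$ to state $s$, and $\nu_y$ to state $y$. In both cases, the mean forecast attached to the next state is the one-step shift of the present forecast. By induction on word length, these are the true forecasts of the new chain.

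The law $(1-m)\mu+m\pi$ is stationary when $m\theta=(1-m)\varepsilon(1-\theta)$, so $m\asymp\varepsilon$. Under this law the chain generates $\mathbf Z$ exactly. Its leak is

$$\mathcal T=H(Z_1\mid\overleftarrow Z_0)-H(Z_1\mid X_0)=m\big[H(Z_1\mid\overleftarrow Z_0)-H(Z_1\mid Y_0)\big]=O(\varepsilon).$$

Transitions involving a state of $\mathbf Y$ have bounded flux ratios. Between causal states the flux is proportional to $F=(1-\varepsilon)\Gamma+\varepsilon\theta\,\Gamma^*$. Here $\Gamma$ is the law of $(S_0,S_1)$, and the star swaps the coordinates. Everywhere $dF/dF^*\le1/(\varepsilon\theta)$.

Let $U$ be the set of pairs $(s,s')$ with $(s')^z=s$, where $z$ is the present value of $s$. Then $\Gamma(U^c)=c$ and $\Gamma^*(U^c)=0$. On $U$, the state $s$ is determined by $s'$ and $z$, and $s'$ emits $z$ with probability at least $2\theta$. So $\Gamma\le\Gamma^*/(2\theta)$ on $U$, and $dF/dF^*$ is bounded there.

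Hence $\sigma\le c\log(1/\varepsilon)+O(1)$. Taking $\varepsilon$ proportional to $\delta$ proves the upper bound.

Finally, if $\mathbf Z$ is Markov then $S_t$ is a function of $Z_t$, so $c=0$. Conversely, suppose that $c=0$ and fix a symbol $a$. Appending the word $aZ_0$ to the past any number of times almost surely leaves $S_0$ unchanged. By Birkhoff contraction, the resulting forecasts converge to a limit that depends only on $Z_0$. So $\mathbf Z$ is Markov. ∎

The substrates in this construction are finite whenever the $\epsilon$-machine is finite.
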